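\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}

\title{Splicing F\"ollmer flows: universality of the transport map\\
and the sharp threshold $e^{4\pi}$ for rectification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The velocity of the F\"ollmer flow at one positive time determines the target, and hence the
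velocity at every other time. We ask how much this constrains the transport map. We show that a flow
which switches between targets at will is reproduced, on a slice, by the flow of one Gaussian tail
target with one more coordinate. Consequently, up to scaling, slicing and limits, the F\"ollmer maps of
log-concave targets with condition number $\kappa$ are exactly the compositions of $1$-Lipschitz
gradient flows of total duration $\frac14\log\kappa$. Every orientation-preserving diffeomorphism is
a limit of slices of F\"ollmer maps of strongly log-concave targets. In dimension $d\ge3$, the
$2$-rectified flow is straight for all targets with condition number at most $\kappa$ if and only if
$\kappa\le e^{4\pi}$.

Splicing also shows that Gr\"onwall's inequality gives the optimal dimension-free Lipschitz constant
under the Gaussian tail assumption, and the optimal Wasserstein amplification of velocity errors.
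A related construction shows that the Euler sampler can need order $\sqrt d$ steps to get a single
coordinate right.
\end{abstract}

\section{Introduction}
Flow-based generative models turn Gaussian noise into a sample by integrating an ODE. The
probability flow ODE~\cite{song}, the $1$-rectified flow~\cite{liu} and the F\"ollmer flow~\cite{dai}
differ only by changes of time and scale. They end at the same transport map $T$, the heat-flow map
of Kim and Milman~\cite{km}.

Meng and Wang~\cite{mw} study this flow for targets with Gaussian tails. Their $O(\sqrt d)$
complexity bound rests on two estimates for the velocity $V$. The first bounds $\nabla V(t,\cdot)$ at
each time, and Gr\"onwall's inequality turns it into a Lipschitz constant for $T$. This step treats
the target as if it could be chosen afresh at every instant, although all the fields $V(t,\cdot)$
come from one solution of the heat equation. So we ask: \emph{what does the existence of a common
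target say about $T$, beyond the bounds that hold at each time separately?}

The second estimate of~\cite{mw} suggests where to look. It bounds $\partial_tV(t,x)$ by a quantity
that grows like $|x|$, which leaves room for rapid change far from the origin.
\textbf{Our main observation} is that this room can be used in full. A coordinate started far from
the origin acts as a clock, and the other coordinates can be made to see a different target at each
reading of the clock. With one spare coordinate, worst-case questions about $T$ thus become
control problems. We solve several of them exactly.

\subsection{Related work}
\underline{Lipschitz changes of variables}
Kim and Milman~\cite{km} showed that $T$ is a contraction for $1$-strongly log-concave targets.
Lipschitz bounds for wider classes appear in~\cite{neeman,ms,fms,bp,steph}. They all integrate a
fixed-time Hessian estimate, and Theorem~\ref{thm:gron} shows that this integration loses nothing on
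Gaussian tail classes. Tanana~\cite{tanana} and Lavenant and Santambrogio~\cite{ls} showed that
the heat-flow map need not be the Brenier map. Theorem~\ref{thm:struct} describes what it can be instead.\\
\underline{Straightness of rectified flows}
Bansal et al.~\cite{bansal} proved that the $2$-rectified flow is straight when $T$ is monotone.
The work closest to Theorem~\ref{thm:straight} is that of Pham et al.~\cite{pham}, who prove
straightness under a dimension-free bound on the condition number (their Theorem~3.2) and also study
non-straightness. We have seen only part of that paper and could not compare constants. We therefore
claim no priority for the sufficiency half of Theorem~\ref{thm:straight}, or for the mere existence
of non-straight examples. Our contribution there is the matching converse.\\
\underline{Convergence bounds}
St\'ephanovitch~\cite{steph} obtained the rate $\sqrt d/N$, up to logarithms, for H\"older
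perturbations of strongly log-concave targets. The lower bounds in~\cite{gao,jiao} use Gaussian
targets, where $\sqrt d$ comes from adding up $d$ small errors. For Langevin samplers, Chen et
al.~\cite{deloc} asked when low-dimensional marginals escape this factor. Theorem~\ref{thm:euler}
treats that question for the F\"ollmer flow.\\
\underline{Borrowed ideas}
Storing time in an extra coordinate is a standard device for ODEs, and extra coordinates are known
to enlarge the reach of neural ODEs~\cite{dupont}. There the vector field is free, whereas we may
choose only the target. The radius of many extra coordinates plays the role of time in Perelman's
work~\cite[Section~6]{perelman}. Generating diffeomorphisms by Lie brackets is classical in
geometric control~\cite{ac}; for gradient maps in the linear case see~\cite{ballantine}. Recording a
secant by its stretch and angle is the scaled relative graph of~\cite{ryu}.

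\begin{table}[ht]
\caption{Earlier results and the results of this paper.}
\begin{center}\small
\begin{tabular}{lll}
\bf Question & \bf Earlier & \bf This paper\\ \hline
Shape of $T$ & need not be optimal~\cite{tanana,ls} & any diffeomorphism on a slice, Cor.~\ref{cor:univ}\\
Straight $2$-rectified flow & sufficient conditions~\cite{bansal,pham} & threshold $\kappa=e^{4\pi}$, Thm.~\ref{thm:straight}\\
$\Lip T$ if $\osc h\le B$, $\|\nabla^2h\|\le L_1$ & at most $2(2L_1)^{e^B}$~\cite{neeman} & order $L_1^{a(B)}$, $a(B)\le B$, Cor.~\ref{cor:neeman}\\
$\sqrt d$ steps are needed for & the joint law~\cite{gao} & one coordinate, Thm.~\ref{thm:euler}
\end{tabular}
\end{center}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove a splicing theorem and use it to characterize the F\"ollmer maps of log-concave
targets with a given condition number. This gives universality, the exact set of secants, and the
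thresholds $e^{2\pi}$ for monotonicity and $e^{4\pi}$ for straightness.
\item We show that the Gr\"onwall constants in the Wasserstein analysis are optimal, and we find the
exact exponent in Neeman's Lipschitz bound.
\item We show that $\partial_tV(t,0)$ can have size $\sqrt d$, which corrects an estimate
in~\cite{mw}, and that discretization bias can concentrate in one coordinate.
\end{itemize}

\section{Flow-based Model}
\paragraph{F\"ollmer flow}
Let $\gamma_d$ be the standard Gaussian measure, $G\sim\gamma_d$ and $\sigma_t=\sqrt{1-t^2}$. For a
target $\nu\propto e^h\gamma_d$, let $p_t$ be the law of $tY+\sigma_tG$, where $Y\sim\nu$ is
independent of $G$. The F\"ollmer flow and the F\"ollmer map are
\[
\partial_tX_t=V^h(t,X_t),\qquad X_0=\id,\qquad V^h(t,x)=\frac{x+\nabla\log p_t(x)}t,\qquad T=X_1 .
\]
They satisfy $(X_t)_\#\gamma_d=p_t$~\cite{dai}. Write $\langle\cdot\rangle$ and $\Cov$ for the mean
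and covariance under the \emph{posterior} at $(t,x)$, whose density is proportional to
$\exp(h(y)-|y-tx|^2/2\sigma_t^2)$. Since $(p_t/\gamma_d)(x)\propto\E e^{h(tx+\sigma_tG)}$,
differentiation gives
\begin{align}
V^h(t,x)&=\frac{\E[(e^h\nabla h)(tx+\sigma_tG)]}{\E[e^h(tx+\sigma_tG)]}
=\frac{\langle y\rangle-tx}{\sigma_t^2},\label{eq:V}\\
\nabla V^h(t,x)&=t\big(\langle\nabla^2h\rangle+\Cov(\nabla h)\big)
=\frac t{\sigma_t^2}\Big(\frac{\Cov(y)}{\sigma_t^2}-I\Big).\label{eq:DV}
\end{align}
For the targets below, the first expression in each line is valid on all of $[0,1]$. The map $T$ is
also the map of the $1$-rectified flow, and dilating the target by $c>0$ multiplies $T$ by $c$
(Appendix~\ref{app:rf}).

\paragraph{Targets}
Following~\cite{mw}, with noise covariance $C=I$, a \emph{Gaussian tail} target is a multiple of
$e^g\mathcal N(0,A)$ with $A\succ0$ and with $\nabla g$, $\nabla^2g$ bounded. We call $h$
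\emph{admissible} if it is smooth and it and each of its derivatives are bounded. Then
$e^h\gamma_d$ has Gaussian tail with $A=I$.

For $0<\alpha<\beta$, let $\LC_d(\alpha,\beta)$ be the set of densities $e^{-U}$ on $\R^d$ with
$U\in C^2$ and $\alpha I\preceq\nabla^2U\preceq\beta I$. Put
\[
\kappa=\beta/\alpha,\qquad \ell=\tfrac14\log\kappa,\qquad c=(\alpha\beta)^{-1/4}.
\]
The potential of the posterior has Hessian $\nabla^2U+(t/\sigma_t)^2I$. Hence~\eqref{eq:DV} and
Proposition~\ref{prop:BL} give the standard bounds
\begin{equation}\label{eq:m}
m_\beta(t)I\preceq\nabla V(t,x)\preceq m_\alpha(t)I,\qquad
m_a(t):=\frac{t(1-a)}{a\sigma_t^2+t^2}=\frac12\frac{d}{dt}\log\Big(\sigma_t^2+\frac{t^2}a\Big).
\end{equation}
The velocity for the target $\mathcal N(0,I/a)$ is $m_a(t)x$.

\paragraph{General Notations}
We write $\|\cdot\|$ for the operator norm, $\osc h=\sup h-\inf h$, and $e^{su}$ for the time-$s$
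flow of an autonomous field $u$. We fix a smooth nonincreasing $\chi:\R\to[0,1]$ equal to $1$ on
$(-\infty,0]$ and to $0$ on $[1,\infty)$.

\section{Main results}
We first state the splicing theorem. We then apply it to log-concave targets and to Gaussian tail
classes, and finally return to the factor $\sqrt d$.

\subsection{One more coordinate splices any family of targets}
\begin{assumption}[Schedule]\label{ass:sched}
The functions $(h_t)_{t\in[0,1]}$ on $\R^k$ are smooth, $(t,x)\mapsto h_t(x)$ is Borel, and $h_t$ and
each of its derivatives are bounded uniformly in $t$.
\end{assumption}
The \emph{spliced flow} of a schedule solves $\partial_t\Phi_t=V^{h_t}(t,\Phi_t)$ with
$\Phi_0=\id$. At time $t$ it follows the F\"ollmer velocity of the target $e^{h_t}\gamma_k$.

\begin{theorem}[Splicing]\label{thm:splice}
Under Assumption~\ref{ass:sched} there are admissible functions $H_R(x,z)$ on $\R^k\times\R$,
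$R\ge1$, with the following properties.
\begin{itemize}
\item[(i)] Each $H_R(\cdot,z)$ is an average of the functions $h_t$ and $0$. Every partial derivative
of $H_R$ that involves $z$ is $O(R^{-1/2})$, uniformly on $\R^{k+1}$.
\item[(ii)] As $R\to\infty$, the F\"ollmer flow $X^R$ of the single target $e^{H_R}\gamma_{k+1}$ satisfies
\[
X^R_t(x,R+z)-(0,R)\longrightarrow(\Phi_t(x),z)
\]
in $C^1$ on compact sets of $(x,z)$, uniformly in $t\in[0,1]$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:splice}. The idea is that near $z=R$ the posterior of the last
coordinate lies within $O(1)$ of $tR$, so we may store $h_t$ at height $tR$.

These slices lie far in the tail. The theorem therefore decides worst-case properties, such as
injectivity and Lipschitz constants, and says nothing about a typical sample.

\subsection{F\"ollmer maps of log-concave targets}
\begin{definition}
$\cG_k(\ell)$ is the closure, under locally uniform convergence, of the set of maps
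\[
e^{s_n\nabla\varphi_n}\circ\dots\circ e^{s_1\nabla\varphi_1},\qquad
\varphi_j\in C^\infty(\R^k),\quad\|\nabla^2\varphi_j\|\le1,\quad s_j\ge0,\quad\textstyle\sum_js_j\le\ell .
\]
\end{definition}
This definition involves no measure and no heat equation.

\begin{theorem}[Structure]\label{thm:struct}
\begin{itemize}
\item[(i)] If $\nu\in\LC_d(\alpha,\beta)$, then $T/c\in\cG_d(\ell)$.
\item[(ii)] Conversely, let $\Phi\in\cG_k(\ell)$. There are Gaussian tail targets
$\nu_n\in\LC_{k+1}(\alpha,\beta)$, scales $b_n>0$ and points $q_n=(0,R_n)$ such that each
$T_n-c\,\id$ is bounded and, locally uniformly,
\[
\frac{T_n\big(q_n+b_n(x,z)\big)-c\,q_n}{b_n}\longrightarrow c\,(\Phi(x),z).
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:struct}. Part (i) restates~\eqref{eq:m}. Part (ii) says that
nothing more can be deduced. If the condition number is left free, no rescaling is needed and all
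restrictions disappear.

\begin{corollary}[Universality]\label{cor:univ}
Let $\Psi$ be a smooth orientation-preserving diffeomorphism of $\R^k$, let $K\subset\R^k$ be
compact and let $\eta>0$. There are a strongly log-concave Gaussian tail target on $\R^{k+1}$ and a
height $R$ such that
\[
|T(x,R)-(\Psi(x),R)|\le\eta\qquad\text{for all }x\in K .
\]
\end{corollary}
The proof is in Appendix~\ref{app:univ}. By contrast, every slice of a Brenier map is monotone.

Next we solve the two-point problem. For $x\ne x'$ let $\theta\in[0,\pi]$ be the angle between
$T(x)-T(x')$ and $x-x'$, and define the complex number
\[
\zeta(x,x')=\log\frac{|T(x)-T(x')|}{c\,|x-x'|}+i\theta .
\]
\begin{corollary}[Secants]\label{cor:secant}
Every $\nu\in\LC_d(\alpha,\beta)$ satisfies $|\zeta|\le\frac14\log\kappa$. For $d\ge3$, the values
of $\zeta$ over this class are dense in
$\{|\zeta|\le\frac14\log\kappa,\ 0\le\operatorname{Im}\zeta\le\pi\}$. In particular, for $d\ge3$, the
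map $T$ is monotone for all $\nu\in\LC_d(\alpha,\beta)$ if and only if $\kappa\le e^{2\pi}\approx535$.
\end{corollary}
The bound on the real part of $\zeta$ is the known bi-Lipschitz estimate with constants
$\beta^{-1/2}$ and $\alpha^{-1/2}$.

The $2$-rectified flow is built from the segments $S_s(G)$, where $S_s=(1-s)\id+sT$. It is
\emph{straight}~\cite{liu,bansal} if, for almost every $s\in(0,1)$,
\[
\E[T(G)-G\mid S_s(G)]=T(G)-G\quad\text{almost surely}.
\]
This is the property that permits sampling in one Euler step.

\begin{theorem}[Threshold for rectification]\label{thm:straight}
Let $d\ge3$. The $2$-rectified flow is straight for every $\nu\in\LC_d(\alpha,\beta)$ if and only if
\[
\beta/\alpha\le e^{4\pi}\approx2.87\times10^5 .
\]
Above the threshold there is a counterexample with Gaussian tail.
\end{theorem}
Corollary~\ref{cor:secant} and Theorem~\ref{thm:straight} are proved in Appendix~\ref{app:straight}.

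\subsection{Sharpness of Gr\"onwall bounds under the Gaussian tail assumption}
Fix $L,L_1\in(0,\infty)$ and $B\in(0,\infty]$. Let $\cH_d$ be the set of admissible $h$ on $\R^d$
with $|\nabla h|\le L$, $\|\nabla^2h\|\le L_1$ and $\osc h\le B$. The best fixed-time bounds are
\[
\lambda_d(t)=\sup_{h\in\cH_d}\sup_x\lambda_{\max}\big(\nabla V^h(t,x)\big),\qquad
\lambda(t)=\sup_d\lambda_d(t).
\]
By~\eqref{eq:DV}, $0\le\lambda(t)\le t(L_1+L^2)$, which is the estimate used in~\cite{mw}.

We also measure how a learning error is amplified. For a field $D$ let $\nu_D$ be the law at time
$1$ of the flow of $V^h+D$ started from $\gamma_d$. Set
\[
\mathcal A(h)=\lim_{\eta\downarrow0}\ \sup_D\ \frac{W_2(\nu,\nu_D)}{\sup_t\|D(t,\cdot)\|_{L^2(p_t)}},
\]
where $D$ ranges over nonzero bounded continuous fields that are $\eta$-Lipschitz in $x$.

\begin{theorem}\label{thm:gron}
For every $k\ge1$, $\sup_{h\in\cH_{k+1}}\Lip T\ge\exp\int_0^1\lambda_k$. Moreover,
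\[
\sup_d\sup_{h\in\cH_d}\Lip T=\exp\int_0^1\lambda,\qquad
\sup_d\sup_{h\in\cH_d}\mathcal A(h)=\int_0^1\exp\Big(\int_t^1\lambda\Big)dt .
\]
\end{theorem}
The second identity shows that rare trajectories fix the constant in front of the $L^2$ learning
error in a $W_2$ bound. Here is a case where $\lambda$ can be estimated sharply.

\begin{corollary}[Bounded perturbations]\label{cor:neeman}
Let $0<B<\infty$. Let $v>1$ solve $v-1=(e^B-1)\,\E(G_1^2-v)_+$, and put $a(B)=(v-1)/2$. Then
$a(B)\le B$, and there is $c_B>0$ such that for all $d\ge2$ and $L_1\ge1$,
\[
c_BL_1^{a(B)}\le\sup\big\{\Lip T:\ h\text{ admissible},\ \osc h\le B,\ \|\nabla^2h\|\le L_1\big\}
\le\sqrt2\,(2L_1)^{a(B)} .
\]
\end{corollary}
Both proofs are in Appendix~\ref{app:gron}. In dimension one the supremum is at most $e^B$ for
every $L_1$~\cite{bobkov}, so the extra coordinate is essential.

\subsection{Clocks in high dimension and the factor \texorpdfstring{$\sqrt d$}{sqrt(d)}}
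In high dimension the radius of the posterior is a second clock, and it does not require going
far from the origin. Write $d=1+m$. For $(x,z)\in\R\times\R^m$ and $r\ge1$, let
\[
f_r(x,z)=1+\varepsilon\sin(x)\,\chi(|z|-r).
\]
Fix an absolute constant $0<\varepsilon\le10^{-2}$ such that $|\nabla\log f_r|\le\frac14$ and
$\|\nabla^2\log f_r\|\le\frac14$ for all $r\ge1$ and all $m$.

\begin{proposition}[Time derivative]\label{prop:time}
Every $h\in\cH_d$ satisfies
\[
|\partial_tV^h(t,x)|\le(L_1+L^2)\Big(|x|+\frac{\sqrt d+L}{\sigma_t}\Big).
\]
If $m\ge1600$ and $h=\log f_{\sqrt m/2}$, then $|\partial_tV^h(t,0)|\ge\varepsilon\sqrt m/80$ at some
time with $\sigma_t\ge\frac14$.
\end{proposition}
Thus the bound $|\partial_tV|\le K_5|x|+K_6/\sigma_t+K_7$ of~\cite[Theorem~3.8]{mw} cannot hold with
dimension-free constants. The missing term has order $\sqrt d$, like the typical size of $|x|$, so
it is consistent with the $O(\sqrt d)$ complexity claimed there.

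When $A\ne I$, the bias of the Euler scheme moves typical samples to the wrong radius, where they
can see a different target.

\begin{theorem}[One coordinate needs $\sqrt d$ steps]\label{thm:euler}
Let $2\le N\le10^{-5}\sqrt d$. Let $A=\operatorname{diag}(1,2I_m)$, $r=\sqrt{2m}-21$ and
$\nu=f_r\,\mathcal N(0,A)\in\LC_d(\frac14,\frac54)$. Run $N$ uniform Euler steps with the exact
F\"ollmer velocity, starting from $\gamma_d$. Then the first coordinate of the output is at $W_2$
distance at least $\varepsilon/25$ from the first marginal of $\nu$.
\end{theorem}
Both proofs are in Appendix~\ref{app:sqrt}. Appendix~\ref{app:concl} lists what remains open.

\appendix
\section*{Appendix}
\section{Statements of Referenced Theorems}
\begin{proposition}[Cram\'er--Rao; Brascamp--Lieb~\cite{bl}]\label{prop:BL}
Let $Y$ have density $e^{-P}$, where $P\in C^2$ is strongly convex with bounded Hessian. Then
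$(\E\nabla^2P(Y))^{-1}\preceq\Cov(Y)\preceq\E[(\nabla^2P(Y))^{-1}]$.
\end{proposition}

\begin{proposition}[Product formulas~\cite{nelson}]\label{prop:lie}
Let $u,v$ be smooth compactly supported fields, $[u,v]=(\nabla v)u-(\nabla u)v$, $s\ge0$ and
$\tau=\sqrt{s/n}$. As $n\to\infty$, uniformly,
\[
(e^{su/n}\circ e^{sv/n})^n\to e^{s(u+v)},\qquad
(e^{-\tau v}\circ e^{-\tau u}\circ e^{\tau v}\circ e^{\tau u})^n\to e^{s[u,v]} .
\]
\end{proposition}
We also use the basic properties of the Brouwer degree, and the fact that the gradient of a convex
function is an optimal map for $W_2$.

\section{Proofs}
We start with two elementary lemmas.

\begin{lemma}\label{lem:ode}
Let $W_n,W$ be Borel fields on $[0,1]\times\R^d$ that are uniformly Lipschitz in $x$ and uniformly
bounded at $x=0$. If $W_n(t,\cdot)\to W(t,\cdot)$ locally uniformly for almost every $t$, then the
flows converge locally uniformly in $x$ and uniformly in $t$. The same holds with $C^1_{\rm loc}$ in
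both hypothesis and conclusion.
\end{lemma}
\begin{proof}
Trajectories from a compact set stay in a fixed ball $K$. By Gr\"onwall's inequality their distance
is at most a constant times $\int_0^1\sup_K|W_n-W|\,dt$, which tends to $0$ by dominated
convergence. For the Jacobians, apply the same argument to the linearized equations.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $q$ be smooth with $q(0)=0$, $|\nabla q(0)|\le M$ and $\|\nabla^2q\|\le M$. For $b\ge1$ put
$\chi_b(y)=\chi(b^{-1}\log|y|-1)$. Then $\chi_bq$ is smooth and compactly supported, equals $q$ for
$|y|\le e^b$, and satisfies $\nabla^2(\chi_bq)=\chi_b\nabla^2q+O(M/b)$ uniformly.
\end{lemma}
\begin{proof}
The derivatives of $\chi_b$ vanish for $|y|\le1$. Elsewhere $|\nabla\chi_b|\lesssim1/(b|y|)$,
$\|\nabla^2\chi_b\|\lesssim1/(b|y|^2)$, $|\nabla q|\le2M|y|$ and $|q|\le2M|y|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:splice}}\label{app:splice}
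Put $h_s=0$ for $s\notin[0,1]$. Let $\omega$ be a smooth probability density supported in $[-1,1]$,
and define
\[
H_R(x,z)=\int_\R\sqrt R\;\omega\big(\sqrt R\,(z/R-s)\big)\,h_s(x)\,ds .
\]
Each derivative in $z$ produces a factor $R^{-1/2}$. So $H_R$ is admissible and (i) holds.

Let $g_{R,t}(y,w)=H_R(y,tR+w)$. By the first formula in~\eqref{eq:V},
\begin{equation}\label{eq:shift}
V^{H_R}\big(t,(x,R+z)\big)=V^{g_{R,t}}\big(t,(x,z)\big).
\end{equation}
By Lebesgue's differentiation theorem, for almost every $t$ we have $g_{R,t}(y,0)\to h_t(y)$ for all
$y$ in a countable dense set. The functions $g_{R,t}$ are bounded in $C^3$, and their
$w$-derivatives tend to $0$ uniformly. Hence, for such $t$, they converge boundedly and in
$C^2_{\rm loc}$ to $(y,w)\mapsto h_t(y)$.

The first formulas in~\eqref{eq:V} and~\eqref{eq:DV} now show that the fields~\eqref{eq:shift} are
uniformly bounded and uniformly Lipschitz, and that they converge in $C^1_{\rm loc}$ to
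$(V^{h_t}(t,x),0)$. Lemma~\ref{lem:ode} gives (ii). \qed

\subsection{Proof of Theorem~\ref{thm:struct}}\label{app:struct}
Put
\[
\bar m=\tfrac12(m_\alpha+m_\beta),\qquad\rho=\tfrac12(m_\alpha-m_\beta),\qquad c_t=\exp\int_0^t\bar m .
\]
Then $\rho>0$ on $(0,1]$. Since $\int_0^1m_a=-\frac12\log a$, we have $c_1=c$ and $\int_0^1\rho=\ell$.

\paragraph{Part (i).}
The maps $X_t/c_t$ form the flow of $V(t,c_ty)/c_t-\bar m(t)y$. This is a continuous gradient field,
and by~\eqref{eq:m} it is $\rho(t)$-Lipschitz. Freeze $t$ on the intervals of a fine partition,
mollify in $y$, and multiply by a constant tending to $1$ so that the Riemann sum of $\rho$ becomes
$\ell$. The resulting time-one maps lie in $\cG_d(\ell)$ and converge to $T/c$ by Lemma~\ref{lem:ode}.

\paragraph{Part (ii).}
After dilating the target we may assume $\alpha\beta=1$. Then $c=1$ and the interval
$\mathcal I=(1-\beta,1-\alpha)$ contains $0$. It suffices to reach any given accuracy on any given
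compact set. So we may assume that $\Phi$ is a finite composition with $\sum s_j=\ell$ (add a factor
with $\varphi=0$) and $\|\nabla^2\varphi_j\|\le1-\eta$ for some $\eta>0$.

\emph{Step 1: the desired velocity.}
Split $[0,1]$ into consecutive intervals $I_j$ with $\int_{I_j}\rho=s_j$. Then $\Phi$ is the time-one
map of
\[
W(t,x)=\bar m(t)x+\rho(t)\,c_t\nabla\varphi_j(x/c_t),\qquad t\in I_j .
\]
Replace $W$ by $0$ for $t\notin[\delta,1-\delta]$. For small $\delta$ this changes the time-one map
as little as we like.

\emph{Step 2: one potential for each time.}
For $t\in[\delta,1-\delta]$ let $F_t(x)=tx+\sigma_t^2W(t,x)$. The eigenvalues of $\nabla W$ lie
within $(1-\eta)\rho$ of $\bar m$, and
\[
t+\sigma_t^2m_a=\frac t{a\sigma_t^2+t^2}>0,\qquad\frac{m_a}{t+\sigma_t^2m_a}=1-a .
\]
So $F_t$ is the gradient of a strongly convex function. It is a diffeomorphism, and its inverse is a
gradient. Define $h_t$ by $h_t(0)=0$ and
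\[
\nabla h_t(y)=\frac{y-tF_t^{-1}(y)}{\sigma_t^2}=W\big(t,F_t^{-1}(y)\big).
\]
Then $\nabla^2h_t=\nabla W\,(tI+\sigma_t^2\nabla W)^{-1}$, evaluated at $F_t^{-1}(y)$. The function
$\mu\mapsto\mu/(t+\sigma_t^2\mu)$ is strictly increasing on $[m_\beta,m_\alpha]$. By compactness in
$t$, the eigenvalues of all the $\nabla^2h_t$ lie in one compact subinterval of $\mathcal I$. Also,
$h_t(y)$ is jointly smooth up to the endpoints of each of the finitely many time intervals. Put
$h_t=0$ for $t\notin[\delta,1-\delta]$.

\emph{Step 3: cut off and dilate.}
Let $g^b_t(y)=b^2(\chi_bh_t)(y/b)$. This is a schedule. By Lemma~\ref{lem:cut}, and since
$0\in\mathcal I$, its Hessians have eigenvalues in a compact subinterval of $\mathcal I$ when $b$ is
large.

Fix $t\in[\delta,1-\delta]$ and $x$ with $|F_t(x)|<e^b$. The posterior of $g^b_t$ at $(t,bx)$ has
potential $P(y)=|y-tbx|^2/2\sigma_t^2-g_t^b(y)$. We have $\nabla^2P\succeq\alpha I$, and Step~2 gives
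$\nabla P(y_*)=0$ at $y_*=bF_t(x)$. Integration by parts yields
\[
\alpha\langle|y-y_*|^2\rangle\le\langle\nabla P(y)\cdot(y-y_*)\rangle=k .
\]
By the last formula in~\eqref{eq:V},
\[
\big|b^{-1}V^{g^b_t}(t,bx)-W(t,x)\big|\le\frac{\sqrt{k/\alpha}}{b\,\sigma_t^2}.
\]
These rescaled fields are uniformly Lipschitz by~\eqref{eq:m}. By Lemma~\ref{lem:ode}, the spliced
flow $\Phi^b$ of $(g_t^b)$ is such that $b^{-1}\Phi^b_1(b\,\cdot)$ converges locally uniformly to the
time-one map of $W$.

\emph{Step 4: splice.}
Fix a large $b$ and apply Theorem~\ref{thm:splice} to $(g^b_t)$. Up to an error $O(R^{-1/2})$,
the matrix $\nabla^2H_R$ is block diagonal. One block is an average of matrices $\nabla^2g_t^b$ and
$0$, and the other is $0$. For large $R$ its eigenvalues lie in $\mathcal I$, so the target is in
$\LC_{k+1}(\alpha,\beta)$. It has Gaussian tail, and $|T-\id|\le\sup|\nabla H_R|$ by~\eqref{eq:V}.
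Theorem~\ref{thm:splice}(ii) gives the approximation. \qed

\subsection{Proof of Corollary~\ref{cor:univ}}\label{app:univ}
\emph{Step 1: gradient flows approximate $\Psi$.}
Let $\cG$ be the closure of $\bigcup_\ell\cG_k(\ell)$. It is closed under composition. Let
$\mathfrak g$ be the set of smooth compactly supported fields $u$ with $e^{su}\in\cG$ for all
$s\in\R$. By Proposition~\ref{prop:lie} it is a Lie algebra, and it contains $\nabla\varphi$ for
every $\varphi\in C_c^\infty$. Near the support of $\varphi$, the field $x_ie_i$ agrees with a
compactly supported gradient, and
\[
[x_ie_i,\nabla\varphi]=\nabla(x_i\partial_i\varphi)-2(\partial_i\varphi)e_i .
\]
Hence $(\partial_i\varphi)e_i\in\mathfrak g$. On any ball, any smooth field agrees with a sum of
fields of this form. Taking larger and larger balls, we see that $\mathfrak g$ contains all smooth
compactly supported fields. By freezing time, $\cG$ contains the time-one maps of all smooth
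compactly supported time-dependent fields.

The maps $s\Psi(0)+(\Psi(sx)-\Psi(0))/s$ join $\Psi$ to the linear map $\nabla\Psi(0)$, which is
joined to $I$ in $GL_k^+$. Cutting off the field that generates this isotopy outside large balls
shows that $\Psi\in\cG$.

\emph{Step 2: the flow performs the rescaling.}
Choose $\Phi\in\cG_k(\ell)$ close to $\Psi$ on $K$. Take $\alpha\beta=1$ with $\beta/\alpha=e^{4\ell}$,
and take $\delta$, $b>1$ and $(g_t^b)$ from Appendix~\ref{app:struct}, so that
$b^{-1}\Phi_1^b(b\,\cdot)$ is close to $\Psi$ on $K$. Define $a_0\in(0,1)$ and $a_1>1$ by
\[
\sigma_\delta^2+\delta^2/a_0=b^2,\qquad a_1\sigma_{1-\delta}^2+(1-\delta)^2=b^2 .
\]
By~\eqref{eq:m}, the field $m_{a_0}(t)x$ on $[0,\delta)$ multiplies by $b$, and the field
$m_{a_1}(t)x$ on $(1-\delta,1]$ multiplies by $1/b$.

The schedule $g_t^b$ vanishes on these two intervals. Replace it there by
$\chi_{b'}(y)(1-a_i)|y|^2/2$, with $i=0$ and $i=1$ respectively. For large $b'$, Lemma~\ref{lem:cut}
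keeps the eigenvalues of all Hessians in a fixed compact subset of $(-\infty,1)$. As $b'\to\infty$,
the new velocities converge to $m_{a_i}(t)x$ by dominated convergence in~\eqref{eq:V}. They vanish at
$0$ by symmetry and are uniformly Lipschitz by~\eqref{eq:m}. So the time-one map of the new schedule
converges to $b^{-1}\Phi_1^b(b\,\cdot)$. Fix a large $b'$ and splice as in Step~4 above. \qed

\subsection{Proofs of Corollary~\ref{cor:secant} and Theorem~\ref{thm:straight}}\label{app:straight}
\paragraph{The bound on secants.}
Let $w_t=(X_t(x)-X_t(x'))/c_t$ and $\hat w=w/|w|$. Then $\dot w=\rho M_tw$, where $M_t$ is the
average of $(\nabla V-\bar mI)/\rho$ over the segment from $X_t(x')$ to $X_t(x)$. This matrix is
symmetric with $\|M_t\|\le1$. The curve $(\log|w_t|,\hat w_t)$ in $\R\times S^{d-1}$ has speed
$|\dot w|/|w|\le\rho$. Its endpoints are at distance $|\zeta|$. Hence $|\zeta|\le\ell$.

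\paragraph{All values are approached.}
Let $\zeta=a+i\theta$ with $|\zeta|\le\ell$, and identify $\R^2$ with $\mathbb C$. The real-linear map
$v\mapsto\zeta e^{2is\theta}\bar v$ is symmetric and trace-free, has norm $|\zeta|$, and sends
$e^{s\zeta}$ to $\zeta e^{s\zeta}$. Let $J$ be the map obtained by flowing along these fields for
$s\in[0,1]$. Then
\begin{equation}\label{eq:J}
J\in\cG_2(\ell),\qquad\det J=1,\qquad J(1)=e^\zeta .
\end{equation}
Theorem~\ref{thm:struct}(ii), applied to $J\oplus I_{d-3}$, gives the density statement. A map is
monotone exactly when $\theta\le\pi/2$ for all secants. This holds throughout the class exactly when
$\ell\le\pi/2$, which proves Corollary~\ref{cor:secant}.

\paragraph{Straightness for $\ell\le\pi$.}
If no secant has $\theta=\pi$, then every $S_s$ is injective. Then $G$ is a Borel function of
$S_s(G)$, and the flow is straight. This settles $\ell<\pi$.

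Suppose $\ell=\pi$ and some secant has $\theta=\pi$. Equality in the length bound forces $|w_t|$ to
be constant and $u=M_t\hat w_t$ to be a unit vector orthogonal to $\hat w_t$, for all $t\in(0,1)$.
Since $M_t$ is symmetric with $\|M_t\|\le1$, we get $M_tu=\hat w_t$. So
$e_\pm=(\hat w_t\pm u)/\sqrt2$ are eigenvectors of $M_t$ with eigenvalues $\pm1$.

In particular $e_+\cdot\nabla V\,e_+=m_\alpha$ at some point. There, by~\eqref{eq:DV} and
Proposition~\ref{prop:BL},
\[
\frac1{\alpha+t^2/\sigma_t^2}=e_+\cdot\Cov(y)\,e_+\le
\big\langle e_+\cdot(\nabla^2U+(t/\sigma_t)^2I)^{-1}e_+\big\rangle .
\]
The posterior has full support and $\nabla^2U\succeq\alpha I$. Therefore $e_+$ lies in the subspace
$\mathcal E=\{e:\nabla^2U(y)e=\alpha e\text{ for all }y\}$.

The target has a Gaussian factor of variance $1/\alpha$ on $\mathcal E$, so $M_t$ is the identity on
$\mathcal E$, and $e_-\perp\mathcal E$. Let $\Pi$ be the orthogonal projection onto $\mathcal E$.
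Then $|\Pi w_t|=|w_t|/\sqrt2$ is a nonzero constant. But $\Pi\dot w=\rho\,\Pi w$ with $\rho>0$, a
contradiction.

\paragraph{Failure for $\ell>\pi$.}
Take $\zeta=a+i\pi$ with $a>0$ and $|\zeta|\le\ell$. By~\eqref{eq:J}, the eigenvalues of $J$ are
$-e^{a}$ and $-e^{-a}$. So $(1-s)I+sc\,(J\oplus I_{d-2})$ has negative determinant whenever
$ce^{-a}<(1-s)/s<ce^a$. Fix a compact interval of such $s$ with nonempty interior.

Take $T=T_n$ from Theorem~\ref{thm:struct}(ii), with $n$ large, and let $\mathcal B$ be the ball with
center $q_n$ and radius $b_n$. For each $s$ in our interval, homotopy invariance shows that $S_s$ has
degree $-1$ on $\mathcal B$ at every value in some open ball $\mathcal O_s$. Since
$S_s-(1-s+sc)\id$ is bounded, its degree on a sufficiently large ball is $+1$ at these values.
So each point of $\mathcal O_s$ has one preimage in $\mathcal B$ and another outside it.

Suppose the straightness identity held at this $s$. Then $G=S_s(G)-s(T(G)-G)$ would almost surely be
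a function of $S_s(G)$, so $S_s$ would be injective outside a null set $Z$. As $S_s$ is Lipschitz,
$S_s(Z)$ is null. Any point of $\mathcal O_s\setminus S_s(Z)$ then has two preimages outside $Z$, a
contradiction. \qed

\subsection{Proofs of Theorem~\ref{thm:gron} and Corollary~\ref{cor:neeman}}\label{app:gron}
\paragraph{Upper bounds.}
Gr\"onwall's inequality gives $\Lip T\le\exp\int_0^1\lambda$. If $Y_t$ is the flow of $V+D$, then
\[
\tfrac d{dt}|Y_t-X_t|\le(\lambda+\eta)|Y_t-X_t|+|D(t,X_t)| .
\]
Integrating and using Minkowski's inequality gives the upper bound on $\mathcal A$.

\paragraph{A trajectory that is nearly worst at all times.}
The class $\cH_k$ is invariant under isometries of $\R^k$ and addition of constants. Thus
$\lambda_k(t)=\sup_g\partial_1V_1^g(t,0)$. By continuity under $g\mapsto(1-\eta)g$, we may restrict
to $g\in\cH_k$ with $\inf g=0$, $\sup|\nabla g|<L$ and $\sup\|\nabla^2g\|<L_1$. Each function in this
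supremum is continuous in $t$, so a countable subfamily has the same supremum. Given $\eta>0$,
monotone convergence provides a Borel choice $g_t$ among finitely many such functions for which
$M(t)=\nabla V^{g_t}(t,0)$ satisfies
\[
M_{11}\le\lambda_k,\qquad\int_0^1M_{11}\ge\int_0^1\lambda_k-\eta .
\]
Define rotations $O_t$, a path $x_t$ and a schedule $h_t$ by $O_0=I$, $x_0=0$ and
\[
\dot O_t=O_t\,(Me_1e_1^\top-e_1e_1^\top M),\qquad\dot x_t=O_tV^{g_t}(t,0),\qquad
h_t(y)=g_t\big(O_t^\top(y-tx_t)\big).
\]
By~\eqref{eq:V}, $V^{h_t}(t,x_t)=\dot x_t$ and $\nabla V^{h_t}(t,x_t)=O_tMO_t^\top$. So
$\Phi_t(0)=x_t$. Using $\dot O_te_1=O_t(Me_1-M_{11}e_1)$, one checks that
$\nabla\Phi_t(0)e_1=\exp(\int_0^tM_{11})\,O_te_1$.

By Theorem~\ref{thm:splice}, $H_R\in\cH_{k+1}$ for large $R$, and
\begin{equation}\label{eq:n}
|\nabla X_t^R(0,R)e_1|\longrightarrow\exp\int_0^tM_{11}\qquad\text{uniformly in }t .
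\end{equation}
Since $\lambda_k\uparrow\lambda$, both statements about $\Lip T$ follow.

\paragraph{Lower bound on $\mathcal A$.}
Let $h$ be admissible, let $x_*$ be any point, and put $n(t)=|\nabla X_t(x_*)e_1|$. In view
of~\eqref{eq:n}, it suffices to prove
\begin{equation}\label{eq:A}
\mathcal A(h)\ge\int_0^1\frac{n(1)}{n(t)}\,dt .
\end{equation}
Let $Q_t=X_t\circ T^{-1}$, so that $(Q_t)_\#\nu=p_t$. Let $\vartheta$ increase from $0$ to $1$ on
$[0,1]$ with $\dot\vartheta\propto1/n$. For nonzero $\varphi\in C_c^\infty$ and small $a>0$, the
diffeomorphisms $Q_t\circ(\id+a\vartheta(t)\nabla\varphi)\circ T$ form the flow of $V+D$, where
\[
D\big(t,Q_t(y+a\vartheta\nabla\varphi(y))\big)
=a\dot\vartheta\;\nabla Q_t\big(y+a\vartheta\nabla\varphi(y)\big)\nabla\varphi(y).
\]
The field $D$ is continuous, compactly supported and $O(a)$-Lipschitz in $x$. As $a\to0$, uniformly
in $t$,
\[
a^{-1}\|D(t,\cdot)\|_{L^2(p_t)}\to\dot\vartheta(t)\,\|\nabla Q_t\nabla\varphi\|_{L^2(\nu)} .
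\]
Also $W_2(\nu,\nu_D)=a\|\nabla\varphi\|_{L^2(\nu)}$, because $\id+a\nabla\varphi$ is the gradient of a
convex function.

Put $y_*=T(x_*)$ and $u=\nabla T(x_*)e_1/n(1)$. For a bump function $\psi$ take
$\varphi(y)=\delta\,\psi((y-y_*)/r)\sin(u\cdot y/\delta)$. Its gradient is
$\psi((y-y_*)/r)\cos(u\cdot y/\delta)\,u+O(\delta/r)$. Letting $\delta\to0$ and then $r\to0$ gives,
uniformly in $t$,
\[
\frac{\|\nabla Q_t\nabla\varphi\|_{L^2(\nu)}}{\|\nabla\varphi\|_{L^2(\nu)}}\to|\nabla Q_t(y_*)u|=\frac{n(t)}{n(1)} .
\]
Since $\dot\vartheta(t)n(t)/n(1)$ is the reciprocal of the right side of~\eqref{eq:A}, this
proves~\eqref{eq:A} and the theorem. \qed

\paragraph{Proof of Corollary~\ref{cor:neeman}.}
The function $v\mapsto v-1-(e^B-1)\E(G_1^2-v)_+$ is increasing and is negative at $1$. It is positive
at $1+2B$, because $\E(G_1^2-v)_+\le2e^{-v/2}$. So the root is unique and $a(B)\le B$. The hypotheses
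imply $|\nabla h|^2\le2BL_1$, so the class is $\cH_d$ with $L=\sqrt{2BL_1}$.

Write $\sigma=\sigma_t$, and note that $t\,dt/\sigma^2=-d\sigma/\sigma$. For a unit vector $e$, the
posterior law of $e\cdot(y-tx)/\sigma$ is proportional to $f\gamma_1$ with $1\le f\le e^B$. Since
\[
\E[(G_1^2-v)f(G_1)]\le1-v+(e^B-1)\E(G_1^2-v)_+=0,
\]
its variance is at most $v$. By Proposition~\ref{prop:BL} it is also at most $(1-L_1\sigma^2)^{-1}$
when $L_1\sigma^2<1$. With $\sigma_0=(2L_1)^{-1/2}$, formula~\eqref{eq:DV} gives
\[
\int_0^1\lambda\le\int_0^{\sigma_0}\frac{L_1\sigma\,d\sigma}{1-L_1\sigma^2}
+(v-1)\int_{\sigma_0}^1\frac{d\sigma}\sigma=\tfrac12\log2+a(B)\log(2L_1).
\]
For the lower bound put $w=(B\sup|\chi''|/L_1)^{1/2}$. If $w\ge1$, the choice $h=0$ suffices. For
$w\le\sigma\le1$, take the even function $g(y)=B-B\chi((|y|-\sigma\sqrt v)/w)$, which is in $\cH_1$.
At $x=0$ the corresponding $f$ differs from $1+(e^B-1)\mathbf 1_{\{s^2>v\}}$, whose variance is
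exactly $v$, only for $\sqrt v\le|s|\le\sqrt v+w/\sigma$. So its variance is at least
$v-O_B(w/\sigma)$. As $\lambda_1\ge0$, we get $\int_0^1\lambda_1\ge(v-1)\log(1/w)-O_B(1)$. Apply
Theorem~\ref{thm:gron} with $k=1$, and add Gaussian coordinates if $d>2$. \qed

\subsection{Proofs of Proposition~\ref{prop:time} and Theorem~\ref{thm:euler}}\label{app:sqrt}
For $G'\sim\gamma_m$ put $\Delta=|G'|-\sqrt m$. Then $\E\Delta^2\le\E(|G'|^2-m)^2/m=2$.

\paragraph{Proof of Proposition~\ref{prop:time}.}
Under the posterior write $g=(y-tx)/\sigma_t$ and $u=x-(t/\sigma_t)g$. Differentiating the first
formula in~\eqref{eq:V} gives $\partial_tV=\langle\nabla^2h\,u\rangle+\Cov(\nabla h,\nabla h\cdot u)$.
Its norm is at most $(L_1+L^2)\langle|u|^2\rangle^{1/2}$. Integration by parts gives
$\langle|g|^2\rangle=d+\sigma_t\langle g\cdot\nabla h\rangle$, so
$\langle|g|^2\rangle^{1/2}\le\sqrt d+L$. This proves the upper bound.

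For $h=\log f_{\sqrt m/2}$, formula~\eqref{eq:V} gives
\[
V_1(t,0)=\varepsilon e^{-\sigma_t^2/2}\,\E\chi\big(\sigma_t|G'|-\sqrt m/2\big).
\]
By Chebyshev's inequality this is at least $0.8\varepsilon$ when $\sigma_t=\frac12-10/\sqrt m$, and at
most $0.1\varepsilon$ when $\sigma_t=\frac12+10/\sqrt m$. Both values of $\sigma_t$ lie in
$[\frac14,\frac34]$, so the two times differ by at most $40/\sqrt m$. The mean value theorem finishes
the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:euler}.}
For the target $\mathcal N(0,A)$, the posterior at $(t,(x,z))$ is
\[
\mathcal N(tx,\sigma_t^2)\otimes\mathcal N\Big(\frac{2tz}{1+t^2},\frac{2\sigma_t^2}{1+t^2}I_m\Big).
\]
For $\nu$ it is this law weighted by $f_r$. Let $q(t,z)\in[0,1]$ be the mean of $\chi(|\cdot|-r)$
under the second factor. The last formula in~\eqref{eq:V} and Gaussian integration by parts give
\begin{equation}\label{eq:Vxz}
V_x=\frac{\varepsilon q\,e^{-\sigma_t^2/2}\cos tx}{1+\varepsilon q\,e^{-\sigma_t^2/2}\sin tx},\qquad
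V_z=\frac{tz}{1+t^2}+\frac{2\langle\nabla_z\log f_r\rangle}{1+t^2}.
\end{equation}
Let $(x_n,z_n)$ be the Euler iterates at the times $t_n=n/N$.

\emph{The radius is too small.}
Put $\pi_n=\prod_{j<n}\big(1+\frac{t_j}{N(1+t_j^2)}\big)$. The identity
$(1+t^2)(1+t'^2)=(1+tt')^2+(t'-t)^2$ gives
\[
\frac{\pi_n^2}{1+t_n^2}=\prod_{j<n}\Big(1-\frac{N^{-2}}{(1+t_j^2)(1+t_{j+1}^2)}\Big)
\le e^{-t_n/4N}\le1-\frac{t_n}{8N}.
\]
The last term of $V_z$ has norm at most $\frac12$, and $1\le\pi_n\le\sqrt2$. So $|z_n-\pi_nz_0|\le1$.

Now draw a point from the second Gaussian factor at $(t_n,z_n)$, with $z_0\sim\gamma_m$ random. It
lies within distance $1$ of a centered isotropic Gaussian vector with variance
\[
\frac{4t_n^2\pi_n^2}{(1+t_n^2)^2}+\frac{2\sigma_{t_n}^2}{1+t_n^2}\le2-\frac{t_n^3}{4N}
\]
in each coordinate. Its norm is therefore at most $\sqrt{2m}\,(1-t_n^3/16N)+\sqrt2|\Delta|+1$. For
$t_n\ge\frac14$, the hypothesis on $N$ gives $\sqrt{2m}\,t_n^3/16N\ge42$. The norm then exceeds $r$
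only if $\sqrt2|\Delta|>20$, which has probability at most $0.01$. Hence
$\E[1-q(t_n,z_n)]\le0.01$. Since $N\ge2$, at most half of the steps have $t_n<\frac14$. Thus
\begin{equation}\label{eq:q}
\frac1N\sum_{n<N}\E[1-q(t_n,z_n)]\le0.51 .
\end{equation}

\emph{The first coordinate drifts.}
By~\eqref{eq:Vxz}, $|V_x|\le2\varepsilon$, so $|x_n-x_0|\le2\varepsilon$. At step $n$, therefore,
$V_x$ is within $4\varepsilon^2$ of $\varepsilon q\,e^{-\sigma_{t_n}^2/2}\cos(t_nx_0)$. Since
$\E[e^{-\sigma_t^2/2}\cos(tx_0)]=e^{-1/2}$, inequality~\eqref{eq:q} gives
\[
\E x_N\ge\varepsilon\,(e^{-1/2}-0.51-4\varepsilon)\ge0.05\,\varepsilon .
\]
Under $\nu$, the first coordinate has mean
\[
\varepsilon e^{-1/2}\,\E\chi(\sqrt2|G'|-r)\le\varepsilon\,\mathbb P(\sqrt2|\Delta|>20)\le0.01\,\varepsilon .
\]
The $W_2$ distance is at least the difference of the means. \qed

\section{Relation to the rectified flow}\label{app:rf}
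Put $r=t/\sigma_t$ and $\xi_r=X_t/\sigma_t$. By~\eqref{eq:V},
\[
\frac{d\xi_r}{dr}=\E[Y\mid rY+G=\xi_r],\qquad\xi_0=x,\qquad T(x)=\lim_{r\to\infty}\frac{\xi_r}r .
\]
The $1$-rectified flow $Z_t$ has velocity $(\E[Y\mid tY+(1-t)G=x]-x)/(1-t)$. With $r=t/(1-t)$ and
$\xi_r=Z_t/(1-t)$ it satisfies the same equation, so it has the same terminal map. Replacing $Y$ by
$cY$ replaces $\xi_r$ by $\xi_{cr}$, and hence $T$ by $cT$.

\section{Conclusion and future directions}\label{app:concl}
Given one spare coordinate, the fixed-time constraints on the F\"ollmer velocity determine the
worst-case behavior of the map in the classes studied here. Three questions remain open.
\begin{itemize}
\item The plane. Rotation uses two coordinates and the clock uses a third. For $d=2$ our sufficient
conditions still hold, but we do not know whether $e^{2\pi}$ and $e^{4\pi}$ are sharp.
\item Typical noise. Our non-straight examples have crossings with positive but very small
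probability. We do not know what condition number is needed for crossings of a fixed probability.
\item Further rectification. Is there a threshold $\kappa_j$ for straightness of the $j$-rectified
flow, and does it tend to infinity with $j$?
\end{itemize}

\end{document}
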